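# A Dichotomy for Consistency of Relational to RDF Data Exchange with Shape Expression Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational to RDF data exchange setting is *consistent* if every source instance has a solution. We determine for which source schemas consistency is decidable. Our source schemas have sorted columns and functional dependencies with nonempty left-hand sides. Mappings are full source-to-target dependencies with injective, non-overlapping IRI constructors. Target schemas are Shape Expression schemas (ShEx) with arbitrary regular bag expressions and recursion, without negation or inverse predicates. A source schema is *shallow* if repeatedly looking up values along its dependencies always stops within a bounded number of rounds, and we show that this property is decidable. For every fixed shallow schema, consistency is NEXPTIME-complete, and PSPACE-complete for deterministic shapes. For every other schema it is undecidable, even with one deterministic shape. When the source schema has acyclic primary keys and is part of the input, the problem is 3NEXPTIME-complete. The decision procedure rests on structural Ramsey theory.

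## 1 Introduction

A *data exchange setting* specifies how to turn source instances into target instances. Its *source-to-target tuple generating dependencies* (st-tgds) prescribe some target facts, and a *solution* completes these facts so that the target schema is respected [12]. The designer of a setting needs to know that no legal source instance is left without a solution. This property is called *consistency*.

Boneva, Lozano and Staworko [6] posed the consistency problem for relational sources and RDF targets described by *Shape Expression schemas* (ShEx). They proved it decidable under two restrictions. The shapes are deterministic, so they offer no choice. The st-tgds are fully-typed, so no type has to be inferred for the nodes they create. They left open what happens when either restriction is lifted.

In the present paper we lift both. Whether consistency remains decidable then depends on the source schema alone.

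**Example 1.** Consider a conference database with the following relations, where keys are underlined and *chair* holds identifiers of persons:
$$\mathit{Paper}(\underline{\mathit{pid}},\mathit{tid}),\quad \mathit{Track}(\underline{\mathit{tid}},\mathit{chair}),\quad \mathit{Person}(\underline{\mathit{uid}},\mathit{name}),\quad \mathit{Author}(\underline{\mathit{pid}},\underline{\mathit{uid}}).$$
From a paper we can look up its track, then the chair of the track, and then her name. Whatever values we start from, a fourth round of look-ups finds nothing new. We call such a schema *shallow*.

Adding a column *advisor* to *Person* makes the schema *deep*. So does adding a relation $\mathit{Session}(\mathit{room},\mathit{time},\mathit{chair})$ with the two keys $\{\mathit{room},\mathit{time}\}$ and $\{\mathit{chair},\mathit{time}\}$, although it creates no cycle of foreign keys. Indeed, given two times, a room determines its chair at the first time, who determines her room at the second time, and so on. ∎

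Even without keys, disjunction in the target makes consistency a combinatorial question.

**Example 2.** Take the st-tgd
$$\begin{aligned}\mathit{Person}(x,n)\land \mathit{Person}(y,m)\land x\ne y\Rightarrow{}&\mathsf{TPair}(\mathit{pair}(x,y))\land \mathit{Triple}(\mathit{pair}(x,y),\mathsf{fst},\mathit{ask}(x,y))\\&\land \mathit{Triple}(\mathit{pair}(x,y),\mathsf{snd},\mathit{ask}(y,x))\end{aligned}$$
and the following shapes, in which an open request has one date and a completed request has two:
$$\begin{aligned}\mathsf{TPair}&\to(\mathsf{fst}{::}\mathsf{TOpen}\parallel \mathsf{snd}{::}\mathsf{TDone})\mid(\mathsf{fst}{::}\mathsf{TDone}\parallel \mathsf{snd}{::}\mathsf{TOpen})\\ \mathsf{TOpen}&\to \mathsf{date}{::}\mathit{Lit}\qquad\qquad \mathsf{TDone}\to \mathsf{date}{::}\mathit{Lit}\parallel \mathsf{date}{::}\mathit{Lit}.\end{aligned}$$
Exactly one of $\mathit{ask}(x,y)$ and $\mathit{ask}(y,x)$ must be open, so a solution is a tournament on the persons. No solution treats all pairs alike, but there is a uniform one once the persons are ordered. One more st-tgd and a suitable shape can forbid transitive subtournaments of size $k$. The setting then becomes inconsistent, but only large instances reveal this. ∎

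Our contributions, for the settings defined in Section 2, are:

- a decision procedure for consistency over shallow source schemas, for target schemas with arbitrary regular bag expressions and recursion, and with no typing restriction on the st-tgds;
- a structure theorem for functional dependencies, which shows that shallowness is decidable and that consistency is undecidable over *every* other source schema;
- tight complexity bounds: NEXPTIME for each fixed shallow schema, PSPACE if in addition the shapes are deterministic, and 3NEXPTIME when a schema with acyclic primary keys is part of the input.

**Related Work.** *Consistency.* The closest work is [6] and its sequel [7]. The sequel proves $\Pi_2^p$-hardness for nondeterministic shapes and gives no upper bound for them. It also states that consistency is coNP-complete for deterministic shapes without the fully-typed restriction [7, Theorem 3]. Our Theorem 3 shows that this upper bound cannot hold. The argument in [7] relies on finitely many test instances built from paths of st-tgds, whereas the paths in our reduction must repeat st-tgds an unbounded number of times.

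The same quantifier pattern is studied for XML as absolute consistency [4]. Type checking of graph transformations [5] validates the produced graph itself and does not ask for a completion. Abiteboul and Hull [2] showed that propagation of functional dependencies through Datalog programs is undecidable. Corollary 1 identifies the schemas responsible for this.

*Ramsey Theory, Algebraic Closure.* Deciding a problem by looking only for solutions that are uniform with respect to an order is an idea of Ramsey [15]. It was developed by Bodirsky, Pinsker and Tsankov [3]. Klin, Kopczyński, Ochremiak and Toruńczyk [13] applied it to infinite constraint satisfaction instances definable with atoms, a situation close to ours when the source has no dependencies. To handle dependencies we use the theorem of Evans, Hubička and Nešetřil [11].

Our closure under look-ups plays the role of algebraic closure in the work of Cherlin, Shelah and Shi [9] on universal graphs. For primary keys, shallowness specializes to the stratification condition known from many-sorted logic [1]. The 3NEXPTIME lower bound uses two standard devices: repeated squaring of a list [8], and scanning a list with Horn rules [10].

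**Organization.** Section 2 fixes the framework. Section 3 introduces shallow schemas and the structure theorem. Section 4 gives a finite characterization of consistency, and Section 5 states the dichotomy. Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Relational Databases.** A *source schema* $\mathbf R$ has finitely many relation symbols, and at least one. Each has its own nonempty finite set of columns and a set of functional dependencies (fds) $X\to Y$ with $X\neq\emptyset$. Every column has a *sort*, and sorts are pairwise disjoint infinite sets of literals. The schemas of [6,7] have a single sort. Throughout, $\ell$ is the total number of columns and $r\ge2$ bounds the number of columns of a relation.

For a set $X$ of columns of one relation, $X^+$ is the set of columns that $X$ determines under the fds, and $X$ is *closed* if $X^+=X$. The empty set is closed, and so is any intersection of closed sets. Instances are finite, and $\mathit{dom}(I)$ is the set of values occurring in $I$. For tuples $t,t'$ of one relation, $\mathit{ag}(t,t')$ is the set of columns on which they agree. An instance is *valid* if it satisfies the fds, or equivalently, if all the sets $\mathit{ag}(t,t')$ are closed. A homomorphism is any sort-preserving map on values that preserves tuples.

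**RDF Graphs and Shape Expression Schemas.** A *ShEx schema* is a pair $\mathbf S=(\mathcal T,\delta)$, where $\mathcal T$ is a finite set of shape names and each $\delta(T)$ is a *regular bag expression* [16]:
$$E::=\varepsilon\ \ \big|\ \ p{::}S\ \ \big|\ \ (E\mid E)\ \ \big|\ \ (E\parallel E)\ \ \big|\ \ E^*.$$
Here $p$ is a predicate and $S\in\mathcal T\cup\{\mathit{Lit}\}$. The operator $\mid$ is disjunction, $\parallel$ is bag union, and $*$ is iterated bag union. The multiplicities $E^1$, $E^?$ and $E^+$ are the usual abbreviations. The schema is *deterministic* if each $\delta(T)$ is a $\parallel$-combination of terms $(p{::}S)^\mu$ with distinct predicates and $\mu\in\{1,?,*,+\}$. This is the fragment used in [6,7].

A *typed graph* is a finite set of facts $\mathit{Triple}(n,p,m)$ and $T(n)$, where $n$ is an IRI or a blank node and $T\in\mathcal T$. Literals have the single type $\mathit{Lit}$, and other nodes may have any number of types. Consider the triples $(n,p,m)$ of a node $n$ whose predicate occurs in $\delta(T)$. The node *satisfies* $T$ if each of these triples can be assigned a symbol $p{::}S$, with $S$ a type of $m$, so that the resulting bag belongs to $\delta(T)$. The graph is *correctly typed* if $n$ satisfies $T$ for each of its facts $T(n)$.

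**Relational to RDF Data Exchange.** A *setting* $\mathcal E$ consists of $\mathbf R$, $\mathbf S$, and a finite set of st-tgds $\varphi\Rightarrow\psi$. The body $\varphi$ is a well-sorted, constant-free conjunction of source atoms and inequalities, and every variable occurs in a source atom. The head $\psi$ is a conjunction of atoms of the forms
$$T(f(\mathbf x)),\qquad \mathit{Triple}(f(\mathbf x),p,g(\mathbf y)),\qquad \mathit{Triple}(f(\mathbf x),p,y).$$
The *IRI constructors* $f,g,\dots$ are injective and have pairwise disjoint ranges. We write $M(I)$ for the set of facts that the st-tgds produce from $I$.

**Definition 1 (Solution, Consistency).** A *solution* for $I$ is a correctly typed graph containing $M(I)$. A setting is *consistent* if every valid instance has a solution.

## 3 Shallow and Deep Source Schemas

For a tuple $t$ and a set $D$ of values, let $t^{-1}(D)$ be the set of columns in which $t$ has a value from $D$. One round of look-ups in $I$ yields
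$$\mathit{step}_I(D)=D\cup\{\,t[C]\mid t\in I,\ C\in (t^{-1}(D))^+\}.$$
The set $D$ is *closed in $I$* if $\mathit{step}_I(D)=D$, that is, if every $t^{-1}(D)$ is closed. Iterating $\mathit{step}_I$ gives the *closure* $\mathit{cl}_I(D)$.

**Definition 2 (Shallow schema).** $\mathbf R$ has *depth at most $d$* if $\mathit{step}_I^d(D)=\mathit{cl}_I(D)$ for every valid $I$ and every $D\subseteq \mathit{dom}(I)$. It is *shallow* if this holds for some $d$, and *deep* otherwise.

In a valid instance, a value $t[C]$ looked up from $D$ is determined by $C$ and by the restriction of $t$ to $t^{-1}(D)$. One round therefore adds at most $\ell(|D|+1)^r$ values. If the depth is at most $d$, the closure of $k$ values has size at most
$$\beta(k)=\big((\ell+1)(k+1)\big)^{r^d}.\tag{1}$$

A conjunctive query $\varphi(\mathbf z,x,y)$ is a *look-up query* if $y$ lies in the closure of $\mathbf z$ and $x$ when the body is read as an instance. Two homomorphisms into a valid instance that agree on a set also agree on its closure. Hence, in a valid instance and for fixed parameters $\mathbf z$, a look-up query defines a partial function $x\mapsto y$. A composition of look-up queries, each with its own parameters, is again a look-up query.

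**Definition 3 (Clock).** A *clock* is a look-up query, with $x$ and $y$ of the same sort, such that for every $N\ge2$ its function has a cycle of length exactly $N$ for some valid instance and some parameters.

Deepness only asks for long sequences of look-ups, which may start from ever larger sets and follow no pattern. The next theorem shows that one fixed query always witnesses it.

**Theorem 1.** *For every source schema $\mathbf R$ the following are equivalent:*

1. *$\mathbf R$ is deep;*
2. *the depth of $\mathbf R$ exceeds $\ell\, r^{r+2}$;*
3. *$\mathbf R$ has a clock.*

*Moreover, it is decidable whether a source schema is shallow.*

The proof is a pumping argument. Its difficulty is that copies of a derivation cannot be glued arbitrarily, because overlapping fds may force them to collapse.

In a *primary key schema* each relation has just one fd, from a key to all its columns. The *key graph* has the sorts as nodes, and an edge from the sort of each key column to the sort of each non-key column of the same relation.

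**Proposition 1.** *A primary key schema is shallow if and only if its key graph is acyclic. In that case its depth is at most $\ell$.*

For instance, the bug report database of [6], with its natural sorts, is shallow.

## 4 Solutions as Colorings

We first eliminate the nodes that a solution may invent. A *color* is either a subset of $\mathcal T$ or the set $\{\mathit{Lit}\}$. In a graph with colored nodes, the *vector* of a node counts, for each predicate $p$ of $\mathcal E$ and each color $c$, its outgoing $p$-triples to nodes of color $c$. If colors are read as sets of types, the vector of a node determines which shapes it satisfies.

For $c\subseteq\mathcal T$ and a set $\Gamma$ of colors, let $N_c(\Gamma)$ be the set of vectors that satisfy all shapes in $c$ and use only colors from $\Gamma$. Call $\Gamma$ *viable* if $N_c(\Gamma)\ne\emptyset$ for each $c\in\Gamma$ other than $\{\mathit{Lit}\}$. Unions of viable sets are viable, so there is a greatest viable set $\Gamma^*$. A vector is *$c$-extendable* if it is componentwise below some vector of $N_c(\Gamma^*)$.

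A coloring $\kappa$ of the nodes of $M(I)$ is *good* if literals have color $\{\mathit{Lit}\}$ and, for every other node $n$, the set $\kappa(n)\subseteq\mathcal T$ contains the types asserted for $n$ and the vector of $n$ is $\kappa(n)$-extendable.

**Lemma 1.** *An instance $I$ has a solution if and only if $M(I)$ has a good coloring.*

Next we describe nodes up to symmetry. For a valid instance $I$ and a closed set $Z\subseteq\mathit{dom}(I)$, the structure $I|Z$ has universe $Z$ and carries:

- a unary relation for each sort;
- for each relation $R$ and each nonempty closed set $X$ of its columns, the projections $t[X]$ of $R$-tuples that lie entirely in $Z$;
- for each set $Y$ of columns of $R$ and each $C\in Y^+\setminus Y$, the partial function $t[Y]\mapsto t[C]$, restricted to $Z$.

The substructures of $I|Z$ are exactly the structures $I|Z'$ with $Z'\subseteq Z$ closed.

An *ordered instance* is a valid instance with a linear order on its values. The *profile* of a node $f(\mathbf a)$ of $M(I)$ consists of $f$ and the isomorphism type of $(I|\mathit{cl}_I(\mathbf a),<,\mathbf a)$. All literals have the profile $\mathit{Lit}$. Let $\Theta$ be the set of profiles of non-literal nodes, over all ordered instances. By (1), $\Theta$ is finite if $\mathbf R$ is shallow.

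A triple $(f(\mathbf a),p,o)$ of $M(I)$ is *internal* if all source values in $o$ belong to $\mathit{cl}_I(\mathbf a)$, and *external* otherwise. Its *description* consists of $p$ and the profile of $o$. For an internal triple it also contains $o$, with each value replaced by its rank in $\mathit{cl}_I(\mathbf a)$.

Ranging over all ordered instances and all their nodes of profile $\theta$, we collect the asserted types in $\mathit{Req}(\theta)$. Likewise, we collect the descriptions of internal and external outgoing triples in $\mathit{Int}(\theta)$ and $\mathit{Ext}(\theta)$.

Take a map $\chi:\Theta\to2^{\mathcal T}$ and put $\chi(\mathit{Lit})=\{\mathit{Lit}\}$. A description has *kind* $(p,c)$ if its predicate is $p$ and $\chi$ maps the profile of its object to $c$. Define
$$n^\chi_\theta(p,c)=\begin{cases}\omega&\text{if }\mathit{Ext}(\theta)\text{ has a description of kind }(p,c),\\ \text{the number of descriptions of kind }(p,c)\text{ in }\mathit{Int}(\theta)&\text{otherwise.}\end{cases}$$
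We call $\chi$ a *certificate* if, for each $\theta\in\Theta$, we have $\mathit{Req}(\theta)\subseteq\chi(\theta)$ and every vector of natural numbers below $n_\theta^\chi$ is $\chi(\theta)$-extendable.

**Theorem 2.** *A setting with a shallow source schema is consistent if and only if it has a certificate.*

Thus a consistent setting has a single finite table of types that serves all instances. One orders the source values arbitrarily and types each produced node according to its profile. That such a table must exist follows from a Ramsey theorem.

## 5 Consistency

**Theorem 3 (Dichotomy).** *Fix a source schema $\mathbf R$ and consider the settings with source schema $\mathbf R$.*

1. *If $\mathbf R$ is shallow, consistency is NEXPTIME-complete. For deterministic target schemas it is PSPACE-complete.*
2. *If $\mathbf R$ is deep, consistency is undecidable, even for the fixed deterministic target schema*
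$$\mathbf S_0:\qquad T\to(p{::}T)^*\parallel(q{::}\mathit{Lit})^?.$$

When the source schema varies, the bound (1) is no longer polynomial. The resulting cost is unavoidable.

**Theorem 4.** *Consistency is 3NEXPTIME-complete for settings whose source schema is part of the input and is a primary key schema with an acyclic key graph.*

The NEXPTIME and 3NEXPTIME lower bounds use only non-recursive target schemas. The same frontier governs the problem of Abiteboul and Hull [2].

**Corollary 1.** *Fix a source schema $\mathbf R$. The problem whether the output of a given Datalog program satisfies a given fd on all valid instances of $\mathbf R$ is decidable if and only if $\mathbf R$ is shallow.*

Three simple reductions widen the scope of the positive results.

*Sorts can be inferred.* Given a setting with one sort, take the finest assignment of sorts to columns under which the bodies are well-sorted and each argument position of a constructor receives a single sort. Every sorted instance is also an unsorted one. Conversely, tag each value of a valid unsorted instance $I$ with the sort of its column. The result $I'$ is valid, and $M(I)$ is $M(I')$ with some literals identified, which preserves good colorings. So the two settings are both consistent or both inconsistent.

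*Foreign keys that reference primary keys do not affect consistency.* In a primary key schema, choose a default value of each sort. For each key value over $\mathit{dom}(I)$ and the defaults that is missing from a relation of $I$, add a tuple with defaults in its non-key columns. The result is valid and satisfies all such foreign keys, and its solutions are solutions for $I$.

*Constants can be eliminated.* Add one unary relation per sort, which leaves the depth unchanged. Replace the constants by pairwise unequal variables $\mathbf z$ ranging over these relations, and pass $\mathbf z$ to every constructor. Each value of $\mathbf z$ produces a copy of a graph produced by the original setting, and different copies share only literals.

## 6 Conclusion and Future Work

For full st-tgds and ShEx schemas given by regular bag expressions, consistency is decidable over a source schema exactly when look-ups along its functional dependencies have bounded depth. Disjunction in the target affects the complexity but does not move this frontier. Our results do not cover inverse predicates, negation, or overlapping IRI constructors, and these are natural next steps. The exact complexity of recognizing shallow schemas also remains open.

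## A Proofs of Theorem 1 and Proposition 1

A long sequence of look-ups either stays inside one relation, using each value in the column where it was found, or repeatedly moves values between columns. We treat the two cases in turn.

An instance is *separated* if no value occurs in two different columns. A *gadget* $(G,P,b,a)$ consists of a valid separated instance $G$, a closed set $P\subseteq \mathit{dom}(G)$, and distinct values $b,a\in\mathit{dom}(G)\setminus P$ with $a\in\mathit{cl}_G(P\cup\{b\})$. Read as a query, a gadget is a look-up query with parameters $P$, input $b$ and output $a$.

### A.1 Look-ups inside one relation

For a column $A$, write $A^+$ for $\{A\}^+$ and let $A^-=\{C\in A^+\mid A\notin C^+\}$. Let $a$ be a value in column $A$ of a valid separated instance. All tuples containing $a$ have the same value in each column $C\in A^+$. We denote this value by $a[C]$, and call the set of these values the *record* of $a$.

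For a closed set $P$, the value $a$ is *minimal over $P$* if $a\notin P$ and $a[C]\in P$ for all $C\in A^-$. Each column of $A^+\setminus A^-$ determines $A$. So for minimal $a$ and $C\in A^+$,
$$a[C]\in P\iff C\in A^-.\tag{2}$$
In particular $A^-$ is then closed, being equal to $A^+\cap t^{-1}(P)$ for a tuple $t$ containing $a$. The record of any value $a\notin P$ contains a value minimal over $P$: among the $a[C]\notin P$, take one with $C^+$ minimal under inclusion.

Write $B\leadsto A$ if there is a gadget $(G,P,b,a)$ such that $b$ lies in column $B$, $a$ lies in column $A$, both are minimal over $P$, and $a$ is not in the record of $b$. In such a gadget, every value common to the two records belongs to $P$. Otherwise its column would determine $A$ by (2), which would put $a$ in the record of $b$.

**Lemma 2.** *The relation $\leadsto$ is transitive.*

*Proof.* Let $(G,P,b,a)$ witness $B\leadsto A$ and let $(G',P',b',a')$ witness $A\leadsto A'$. Rename values so that $G$ and $G'$ share exactly the values $a[C]=b'[C]$ for $C\in A^+$. Tuples $t\in G$ and $t'\in G'$ of the relation of $A$ agree exactly on
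$$\{C\in A^+\mid t[C]=a[C]\}\cap\{C\in A^+\mid t'[C]=b'[C]\}.$$
Each of these two sets is the intersection of $A^+$ with an agreement set of $G$ or of $G'$. Hence $G\cup G'$ is valid.

By (2), a shared value is in $P$ if and only if it is in $P'$. So $P\cup P'$ is closed in $G\cup G'$, and $b$ and $a'$ are minimal over it. Since $a=b'$, the closure of $P\cup P'\cup\{b\}$ contains $a'$. Finally, $a'$ is not a shared value, so it is not in the record of $b$. ∎

**Lemma 3.** *If $A\leadsto A$ for some column $A$, then $\mathbf R$ has a clock.*

*Proof.* Let $(G,P,b,a)$ be a witness and let $N\geq2$. For $v\in\mathit{dom}(G)$ and $n\in\mathbb Z/3N$, define a value of the same sort as $v$:
$$\langle v,n\rangle=\begin{cases}v&\text{if $v$ is in the records of both $a$ and $b$},\\ (v,n\bmod 3)&\text{for the other }v\in P,\\ (v,n)&\text{for }v\notin P.\end{cases}$$
Put $h_n(a[C])=\langle b[C],n+1\rangle$ for $C\in A^+$, and $h_n(v)=\langle v,n\rangle$ for all other $v$. Each $h_n$ is injective, and $h_n(a)=h_{n+1}(b)$. By (2), the restriction of $h_n$ to $P$ depends only on $n\bmod3$, and images of values in $P$ never coincide with images of values outside $P$.

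We show that $\bigcup_n h_n(G)$ is valid by computing $\mathit{ag}(h_n(t),h_m(t'))$ for tuples $t,t'$ of one relation.

- If $m=n$, it is $\mathit{ag}(t,t')$.
- If $m\ne n$ and $m\equiv n\pmod3$, then $\{n,n+1\}$ and $\{m,m+1\}$ are disjoint, so only images of values in $P$ can coincide. The agreement set is $\mathit{ag}(t,t')\cap t^{-1}(P)$.
- Otherwise we may assume $m\equiv n+1\pmod 3$, by symmetry. Comparing indices modulo 3 shows that agreement in column $C$ requires $C\in A^+$, $t[C]=a[C]$ and $t'[C]=b[C]$. These conditions suffice when $m=n+1$. When $m\neq n+1$ they suffice exactly for $C\in A^-$.

In each case the agreement set is an intersection of closed sets.

Now compose three copies of the gadget, with parameters $h_0(P)$, $h_1(P)$ and $h_2(P)$. The resulting function maps $h_{3n}(b)$ to $h_{3n+3}(b)$, so it has a cycle of length $N$. ∎

For a valid instance $I$ and a set $D\subseteq\mathit{dom}(I)$, let $\tau(v)$ be the least $i$ with $v\in\mathit{step}^i_I(D)$, and $\infty$ if there is none. If $0<\tau(v)<\infty$, fix a tuple $t_v$ through which $v$ is looked up in round $\tau(v)$. The *parents* of $v$ are the values of $t_v$ with smaller $\tau$. Define $G(v,0)=\emptyset$ and
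$$G(v,j+1)=\{t_v\}\cup\bigcup\{G(u,j)\mid u\text{ is a parent of }v\text{ and }\tau(u)>0\}.$$
The instance $G(v,j)$ has fewer than $r^j$ tuples.

**Lemma 4.** *If $\mathbf R$ has no clock, then in valid separated instances every closure is reached within $r^{r+2}$ rounds.*

*Proof.* Let $I$ be valid and separated, and fix $D$. If $0<\tau(v)<\infty$, then the whole record of $v$ has been obtained by round $\tau(v)$, through $t_v$.

Put $K=r^{r+1}$. Let $a$ be a value in column $A$ with $\tau(a)$ finite, and let $\mu$ be the maximum of $0$ and the numbers $\tau(a[C])$ for $C\in A^-$. We claim that $\tau(a)\le\mu+K$. Since $|C^+|<|A^+|$ for $C\in A^-$, induction then gives $\tau(a)\le K|A^+|\le r^{r+2}$.

Suppose that $\tau(a)>\mu+K$. The instance $G(a,r)$ has fewer than $K$ values. So some $m\in\{\mu+1,\dots,\mu+K\}$ differs from $\tau(v)$ for all its values $v$. The set $\{v\mid\tau(v)<m\}$ is closed in $G(a,r)$, because a value looked up from it has $\tau\le m$ and $\tau\neq m$. This set contains $D$, and $a$ is minimal over it.

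We therefore have a triple $(a,j,P)$, with $j=r$, that satisfies the following invariant:

> $P$ contains $D$ and is closed in $G(a,j)$, and $a$ is minimal over $P$.

Given such a triple with $j\geq1$, enlarge $P$ to a maximal subset of $\mathit{dom}(I)$ that is closed in $G(a,j)$ and avoids $a$. The invariant is preserved. Since $t_a\in G(a,j)$, some parent $u$ of $a$ lies outside $P$, and $\tau(u)>0$ because $D\subseteq P$. The record of $u$ consists of parents of $a$, and it contains a value $b$ minimal over $P$. Again $\tau(b)>0$.

All values in the record of $b$ have $\tau\le\tau(b)<\tau(a)$, so $a$ is not among them. By maximality of $P$, we have $a\in\mathit{cl}_{G(a,j)}(P\cup\{b\})$. Restricting $P$ to the values of $G(a,j)$ gives a gadget, which shows that the column of $b$ is related by $\leadsto$ to the column of $a$. Since $G(b,j-1)\subseteq G(a,j)$, the triple $(b,j-1,P)$ satisfies the invariant.

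After $r$ steps we have a $\leadsto$-chain of $r+1$ columns of one relation. Some column repeats, and Lemmas 2 and 3 yield a clock. This is a contradiction. ∎

### A.2 Moving values between columns

Write $A'\rightarrowtail A$ if some gadget has its output in column $A$ and its input in a column that differs from $A'$ but has the same sort as $A'$.

**Lemma 5.** *If $\rightarrowtail$ has a cycle, then $\mathbf R$ has a clock.*

*Proof.* Let $(G_i,P_i,b_i,a_i)$, for $1\le i\le m$, be pairwise disjoint gadgets that witness the edges of the cycle in order. For $n\in\mathbb Z/N$, let $G_i^n$ be a copy of $G_i$ in which each value $v\notin P_i$ is replaced by a fresh value $v^n$. Tuples from two different copies of $G_i$ agree on a set $\mathit{ag}(t,t')\cap t^{-1}(P_i)$, which is closed. So the union of all copies is valid and separated.

Identify $a_i^n$ with $b_{i+1}^n$ for $i<m$, and identify $a_m^n$ with $b_1^{n+1}$. These pairs are disjoint, and the two members of each pair lie in different columns of the same sort. No agreement set changes, so the instance remains valid. The composition of the $m$ gadgets maps $b_1^n$ to $b_1^{n+1}$. ∎

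### A.3 Proof of Theorem 1

The implication (1)⇒(2) is immediate.

For (3)⇒(1), note that homomorphisms map closures into closures. A cycle of a clock therefore lies in the closure of $|\mathbf z|+1$ values. The cycles are arbitrarily long, so the size bound for shallow schemas fails.

For (2)⇒(3), assume that there is no clock, and take a valid instance $I$ and a set $D\subseteq\mathit{dom}(I)$. Let $\bar I$ be the valid separated instance obtained by replacing each value $v$ in column $C$ by the *cell* $(C,v)$. For a set $E$ of values, let $\bar E$ be the set of cells whose value is in $E$. Below, $\mathit{cl}$ denotes closure in $\bar I$.

Put $D_0=D$, and obtain $D_{j+1}$ from $D_j$ by adding the values of the cells in $\mathit{cl}(\bar D_j)$. By Lemma 4, $D_{j+1}\subseteq\mathit{step}_I^{\,r^{r+2}}(D_j)$. Call a cell *new at $j$* if it belongs to $\mathit{cl}(\bar D_{j-1})\setminus\bar D_{j-1}$.

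Let $a$ be new at $j+1$, where $j\ge1$. Start from the closed set $\mathit{cl}(\bar D_{j-1})$, which is contained in $\bar D_j$ and so avoids $a$. Add the remaining cells of $\bar D_j$ one at a time, closing after each addition. At the moment when $a$ appears, we get a gadget $(\bar I,P,b,a)$ with $b\in\bar D_j\setminus\mathit{cl}(\bar D_{j-1})$. Here $b\ne a$ because $a\notin\bar D_j$.

The value of $b$ lies in $D_j\setminus D_{j-1}$, so it is the value of a cell $a'$ that is new at $j$. Since $a'\in\mathit{cl}(\bar D_{j-1})$, we have $a'\ne b$. These two cells thus lie in different columns of the same sort. Hence the column of $a'$ is related by $\rightarrowtail$ to the column of $a$.

A cell new at $\ell+1$ would give a $\rightarrowtail$-chain of $\ell+1$ columns, and hence a clock by Lemma 5. So $\bar D_\ell$ is closed in $\bar I$, which means that $D_\ell$ is closed in $I$. The depth is therefore at most $d=\ell r^{r+2}$.

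For decidability, suppose that the depth exceeds $d$. Then $\tau(v)=d+1$ for some valid $I$, some $D$ and some $v$. This remains true in the subinstance $G(v,d+1)$. It thus suffices to inspect, up to isomorphism, the valid instances with fewer than $r^{d+1}$ tuples. ∎

### A.4 Proof of Proposition 1

A value first obtained in round $i+1\geq2$ is looked up through a key that contains a value first obtained in round $i$. So the sorts of successive values follow a path in the key graph. If the graph is acyclic, the depth is at most $\ell$.

Conversely, each edge of the key graph gives a gadget with one tuple. Its input is the value in the key column, its parameters are the other key values, and its output is the value in the non-key column. No column is both a key column and a non-key column. A cycle in the key graph therefore gives a cycle of $\rightarrowtail$, and the schema is deep by Lemma 5 and Theorem 1. ∎

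## B Proofs of Lemma 1 and Theorem 2

### B.1 Proof of Lemma 1

Color each node of a solution with its set of types. The colors that occur form a viable set, so the restriction of this coloring to $M(I)$ is good.

Conversely, let $\kappa$ be good. For each non-literal node $n$, choose $w_n\in N_{\kappa(n)}(\Gamma^*)$ above the vector of $n$. For each $c\in\Gamma^*$ other than $\{\mathit{Lit}\}$, choose $w_c\in N_c(\Gamma^*)$. Let $K$ bound all entries of these vectors. Add $K$ fresh nodes of each color in $\Gamma^*$, using literals for $\{\mathit{Lit}\}$ and blank nodes otherwise. Add triples with fresh objects until every old non-literal node $n$ has vector $w_n$ and every fresh non-literal node of color $c$ has vector $w_c$. Reading colors as sets of types gives a solution. ∎

### B.2 Proof of Theorem 2

**Lemma 6.** *Let $I_1,I_2$ be valid instances such that $Z=\mathit{dom}(I_1)\cap\mathit{dom}(I_2)$ is closed in both and $I_1|Z=I_2|Z$. Then $I=I_1\cup I_2$ is valid. For $i=1,2$, the set $\mathit{dom}(I_i)$ is closed in $I$ and $I|\mathit{dom}(I_i)=I_i|\mathit{dom}(I_i)$. If $Z_i\supseteq Z$ is a closed subset of $\mathit{dom}(I_i)$ for $i=1,2$, then $Z_1\cup Z_2$ is closed in $I$.*

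*Proof.* Take $t_2\in I_2$. The set $X=t_2^{-1}(\mathit{dom}(I_1))=t_2^{-1}(Z)$ is closed. If $X$ is empty, then $t_2$ agrees with tuples of $I_1$ nowhere. Otherwise, since $I_1|Z=I_2|Z$, some $t_1'\in I_1$ has $t_1'[X]=t_2[X]$. For every tuple $t_1\in I_1$ of the same relation, $\mathit{ag}(t_1,t_2)=\mathit{ag}(t_1,t_1')\cap X$ is closed. So $I$ is valid.

Since each such $X$ is closed, $\mathit{dom}(I_1)$ is closed in $I$. Every projection of $t_2$ that lies in $\mathit{dom}(I_1)$ is a projection of $t_1'$, so the structure on $\mathit{dom}(I_1)$ is unchanged. The argument for $I_2$ is symmetric. Finally, $t^{-1}(Z_1\cup Z_2)=t^{-1}(Z_i)$ for $t\in I_i$. ∎

A *free amalgamation class* is a class of finite structures with relations and partial functions that is closed under isomorphism and substructures, has the joint embedding property, and is closed under free amalgams. The *free amalgam* of two structures over a common substructure is their union, with no further identifications, relation tuples or function values. We use the following result.

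**Theorem (Evans, Hubička, Nešetřil [11, Theorem 1.3]).** *Let $\mathcal K$ be a free amalgamation class. For all linearly ordered members $\mathfrak A,\mathfrak B$ of $\mathcal K$ and every $k$, there is a linearly ordered member $\mathfrak C$ of $\mathcal K$ with the following property. For every $k$-coloring of the copies of $\mathfrak A$ in $\mathfrak C$, there is a copy of $\mathfrak B$ in which all copies of $\mathfrak A$ have the same color.*

Let $\mathcal K$ consist of the structures isomorphic to some $I|Z$ with $I$ valid and $Z$ closed. It is closed under substructures. Given two members with a common substructure, rename the underlying instances so that they share only the universe of that substructure. Lemma 6 then shows that the free amalgam belongs to $\mathcal K$. The empty set is closed, so this also gives joint embedding. Hence the theorem applies to $\mathcal K$.

For $\chi:\Theta\to2^{\mathcal T}$ and an ordered instance $I$, let $\kappa_\chi$ be the coloring of $M(I)$ that gives each node of profile $\theta$ the color $\chi(\theta)$.

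**Lemma 7.** *$\chi$ is a certificate if and only if $\kappa_\chi$ is good on every ordered instance.*

*Proof.* Distinct internal triples of a node have distinct descriptions. So the vector of a node of profile $\theta$ is below $n^\chi_\theta$. This proves the forward direction.

Conversely, suppose that $\kappa_\chi$ is always good. Then $\mathit{Req}(\theta)\subseteq\chi(\theta)$ for all $\theta$. Fix $\theta$ and a number $K$. Take the following ordered instances, each with a distinguished node of profile $\theta$:

- one arbitrary such instance;
- one witnessing each description in $\mathit{Int}(\theta)$;
- $K$ copies of one witnessing each description in $\mathit{Ext}(\theta)$.

Rename them so that the distinguished node is the same node $f(\mathbf a)$ in all of them, and so that any two share exactly the closure of $\mathbf a$, with the same ordered structure on it. By repeated use of Lemma 6, their union is valid and contains each of them as a substructure. Their orders agree on the shared part, so they extend to one linear order. Profiles are therefore preserved in the union.

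An internal description is determined by its predicate and its ranked object, so distinct ones give distinct triples of $f(\mathbf a)$. The $K$ copies of an external triple are distinct, because their objects contain values outside the shared part. Hence the vector of $f(\mathbf a)$ is at least $n_\theta^\chi$ with $\omega$ replaced by $K$. This vector is $\chi(\theta)$-extendable, and $K$ was arbitrary. ∎

If there is a certificate, the setting is consistent by Lemmas 7 and 1.

Suppose now that there is no certificate. For each of the finitely many maps $\chi$, Lemma 7 gives an ordered instance $B_\chi$ on which $\kappa_\chi$ is not good. Let $B$ be their disjoint union, with an order extending their orders, and let $\mathfrak B$ be the ordered structure $B|\mathit{dom}(B)$.

Let $\mathfrak A_\theta$ be the ordered structure of the profile $\theta$. Apply the Ramsey theorem successively, once for each $\theta\in\Theta$, with $2^{|\mathcal T|}$ colors. We obtain $\mathfrak C$ such that, for any colorings of the copies of the various $\mathfrak A_\theta$, some copy of $\mathfrak B$ is monochromatic for all of them. The structure $\mathfrak C$ has the form $I|Z$ for a valid instance $I$. We show that $I$ has no solution.

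Assume that $M(I)$ has a good coloring $\kappa$. Let $\theta$ have constructor $f$. Ordered structures are rigid, so each copy of $\mathfrak A_\theta$ in $\mathfrak C$ has a unique tuple $\mathbf a$ corresponding to the distinguished tuple of $\theta$. Color this copy with $\kappa(f(\mathbf a))$, or with $\emptyset$ if $f(\mathbf a)$ is not a node of $M(I)$. A monochromatic copy of $\mathfrak B$ then defines a map $\chi$, which we choose arbitrarily on profiles that have no copy in it.

The embedding of $\mathfrak B$ restricts to an injective homomorphism $B_\chi\to I$, and so maps $M(B_\chi)$ injectively into $M(I)$. Pull $\kappa$ back along this map. The vectors and the sets of asserted types can only decrease, so the result is good. By the choice of $\chi$, the result is $\kappa_\chi$. This contradicts the choice of $B_\chi$. ∎

## C Proofs of Theorems 3 and 4 and Corollary 1

### C.1 Upper bounds

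*Computing the profiles.* Let $k$ bound the number of variables in an st-tgd. Take a match of a body in an ordered instance $I$, and let $Z$ be the closure of its values, so that $|Z|\le\beta(k)$. For each nonempty partial tuple of the form $t[t^{-1}(Z)]$, keep one tuple $t$ of $I$ that yields it. The resulting subinstance $I'$ has at most
$$s=\ell(\beta(k)+1)^r$$
tuples. It contains the match, $Z$ is closed in it, and $I'|Z=I|Z$. The facts produced by the match thus have the same profiles and descriptions in $I'$ as in $I$.

Consequently $\Theta$, $\mathit{Req}$, $\mathit{Int}$ and $\mathit{Ext}$ can be computed by enumerating the ordered instances with at most $s$ tuples, up to isomorphism. This takes time $2^{\mathrm{poly}(s,|\mathcal E|)}$.

*Checking a certificate.* The bags of a regular bag expression form the Parikh image of a regular expression. An existential Presburger formula defining them is computable in polynomial time [18].

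This gives an existential formula of size $2^{\mathrm{poly}(|\mathcal E|)}$ for $N_c(\Gamma)$. For each $T\in c$ and each predicate $p$ of $\delta(T)$, the formula splits the entry $(p,c')$ among the symbols $p{::}S$ with $S\in c'$, and it requires the totals to satisfy the formula for $\delta(T)$. It also sets the entries outside $\Gamma$ to zero. By choosing disjuncts and adding slack variables, we write $N_c(\Gamma)$ as a finite union of projections of solution sets of systems $L\mathbf x=\mathbf b$ over $\mathbb N$. Each system has size polynomial in the formula.

We claim that every vector below $n^\chi_\theta$ is dominated by a member of $N_c(\Gamma)$ if and only if one of these systems has:

- a solution $\mathbf x_0$ that dominates the finite entries of $n^\chi_\theta$; and
- a solution $\mathbf x_1$ over $\mathbb N$ of $L\mathbf x=\mathbf 0$ that is positive on the $\omega$-entries.

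For sufficiency, use the solutions $\mathbf x_0+j\mathbf x_1$. For necessity, take for each $j$ a solution dominating $n^\chi_\theta$ with $\omega$ replaced by $j$. Infinitely many of these solve the same system, and by Dickson's lemma they contain an infinite nondecreasing subsequence. Two members that are far enough apart give $\mathbf x_0$ and $\mathbf x_0+\mathbf x_1$.

The algorithm guesses $\chi$ and $\Gamma$. It verifies that $\Gamma$ is viable, and that each $\theta$ satisfies $\mathit{Req}(\theta)\subseteq\chi(\theta)$ and the condition above with $c=\chi(\theta)$. The algorithm is sound because $\Gamma\subseteq\Gamma^*$, and complete because it can guess $\Gamma^*$. Integer programming is in NP, so the nondeterministic running time is $2^{\mathrm{poly}(s,|\mathcal E|)}$.

For a fixed shallow schema, $s$ is polynomial in $k$, which gives NEXPTIME. For acyclic primary keys we have $d\le\ell$, so $s$ is at most doubly exponential in $|\mathcal E|$, which gives 3NEXPTIME.

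*Deterministic target schemas.* Fix a shallow $\mathbf R$. For $c\subseteq\mathcal T$, let $c\cdot p$ be the set of those $S$ for which some $(p{::}S)^\mu$ occurs in the definition of a shape of $c$. Call $p$ *required* by $c$ if one of these multiplicities is $1$ or $+$, and *functional* in $c$ if one of them is $1$ or $?$.

A node satisfies all shapes in $c$ exactly when the following holds for each $p$. The colors of its $p$-objects contain $c\cdot p$, it has at least one $p$-object if $p$ is required, and it has at most one if $p$ is functional. Hence $\Gamma^*$ is closed under subsets. Moreover, $c\in\Gamma^*$ if and only if no sequence of steps $c'\mapsto c'\cdot p$ along required predicates leads from $c$ to a set containing both $\mathit{Lit}$ and a shape name. This can be tested in polynomial space.

Call $\theta'$ a *$p$-successor* of $\theta$ if some description in $\mathit{Int}(\theta)\cup\mathit{Ext}(\theta)$ has predicate $p$ and object profile $\theta'$. Let $\chi_0$ be the least map such that $\mathit{Req}(\theta)\subseteq\chi_0(\theta)$, and $(\chi_0(\theta)\cdot p)\cap\mathcal T\subseteq\chi_0(\theta')$ for each $p$-successor $\theta'\in\Theta$ of $\theta$. Consider the following conditions, for all $\theta$ and $p$:

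1. $\chi_0(\theta)\in\Gamma^*$.
2. If $\theta$ has a non-literal $p$-successor, then $\mathit{Lit}\notin\chi_0(\theta)\cdot p$. If it has a literal one, then $\chi_0(\theta)\cdot p\subseteq\{\mathit{Lit}\}$.
3. If $p$ is functional in $\chi_0(\theta)$, then $p$ occurs in no description of $\mathit{Ext}(\theta)$ and in at most one of $\mathit{Int}(\theta)$.

Every certificate contains $\chi_0$ pointwise and satisfies these conditions, which pass to smaller maps. Conversely, the conditions make $\chi_0$ a certificate. Indeed, a vector below $n^{\chi_0}_\theta$ is completed by adding, for each required predicate $p$ that is absent from it, one object of color $\chi_0(\theta)\cdot p$.

Profiles and descriptions have polynomial size, and the small instances can be enumerated in polynomial space. Testing $T\in\chi_0(\theta)$ is a reachability problem on pairs $(\theta,T)$. So all three conditions can be checked in PSPACE.

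### C.2 Lower bounds for deterministic shapes

The two reductions in this subsection use the target schema $\mathbf S_0$ and no inequalities. They produce $p$-triples only between IRIs, and $q$-triples only to literals. An instance then lacks a solution exactly when some node with two $q$-objects is reachable by $p$-triples from a node asserted to have type $T$.

*Undecidability for deep schemas.* Let $\varphi(\mathbf z,x,y)$ be a clock, which exists by Theorem 1. Write $\sigma$ for the partial function it defines for a given valid instance and given parameters.

Consider nondeterministic finite-state programs with a read-only register $o$ and further registers $\mathbf x$, all initially equal to $o$. The instructions are assignments $x:=x'$ and $x:=\sigma(x)$, and tests $x=x'$ that block when they fail. We represent a configuration with state $i$ by the node $f_i(\mathbf z,o,\mathbf x)$.

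Let $\Phi$ be the conjunction of copies of $\varphi(\mathbf z,w,w^\sigma)$, one for each register $w$, with fresh variables $w^\sigma$ and fresh existential variables. The st-tgds are the following.

- The start is given by $\varphi(\mathbf z,o,o^\sigma)\Rightarrow T(f_{\mathrm{start}}(\mathbf z,o,o,\dots,o))$.
- An instruction from state $i$ to state $j$ gives $\Phi\Rightarrow\mathit{Triple}(f_i(\mathbf z,o,\mathbf x),p,f_j(\mathbf z,o,\mathbf x'))$. Here $\mathbf x'$ is $\mathbf x$ after the assignment. For a test, $\mathbf x'=\mathbf x$ and the two tested variables are identified throughout the st-tgd.
- One more st-tgd with body $\Phi$ gives $f_{\mathrm{halt}}(\mathbf z,o,\mathbf x)$ the $q$-objects $o$ and $o^\sigma$.

The setting is inconsistent exactly when, for some valid instance, some parameters and some $o$ with $\sigma(o)\ne o$, the program has a halting run that stays in the domain of $\sigma$.

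Given a two-counter machine, we write a program that first applies $x:=\sigma(x)$ one or more times and then tests $x=o$. If this succeeds and $\sigma(o)\ne o$, then $o$ lies on a cycle of some length $m\ge2$, and all registers stay on this cycle. We identify the cycle with $\mathbb Z/m$, so that $o=0$ and $\sigma$ adds 1.

The subroutine $\mathit{Diff}(u,v)$ works as follows.

1. Set $w:=o$.
2. Repeat any number of times: set $x:=v$, advance $x$ and $w$ together any number of times, and test $x=u$.
3. Set $x:=o$, then $x:=\sigma(x)$, and test $w=x$.

It can succeed exactly when some multiple of $u-v$ equals 1 modulo $m$. So success implies $u\ne v$, and the converse holds when $m$ is prime.

Each counter is represented by a difference $u-v$ of two registers. An increment is $u:=\sigma(u)$ followed by $\mathit{Diff}(u,v)$. The zero branch of a test is $u=v$. The nonzero branch, with its decrement, is $\mathit{Diff}(u,v)$ followed by $v:=\sigma(v)$.

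By induction, along any run the true value of the counter lies in $\{0,\dots,m-1\}$ and is congruent to $u-v$, since an increment that reaches $m$ blocks. A halting run of the program therefore yields a halting run of the machine. Conversely, if the machine halts, the program halts on a cycle whose length is a prime larger than all counter values, and the clock provides such a cycle. So the setting is inconsistent if and only if the machine halts. This proves part 2 of Theorem 3.

*PSPACE-hardness for every schema.* Fix a column. Let $\mathit{Val}(x)$ be an atom with $x$ in that column and fresh variables elsewhere. Valid instances can have arbitrarily many values in the column, because tuples that agree nowhere violate no fd.

Take a Turing machine with a binary alphabet that works within the $n$ cells of its input. For each state $i$ and head position $j$, use a constructor $f_{i,j}(z_0,z_1,x_1,\dots,x_n)$, where $z_0$ and $z_1$ stand for the two bits. Each body asserts $\mathit{Val}$ of all head variables. One st-tgd gives type $T$ to the initial configuration. Each transition at each position gives an st-tgd that produces $p$-triples, with $x_j$ replaced by the bit read in the subject and by the bit written in the object. Accepting configurations receive the $q$-objects $z_0$ and $z_1$. The setting is inconsistent if and only if the machine accepts.

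### C.3 Lower bounds for disjunctive shapes

A *clause* is a formula $\varphi\Rightarrow L_1\lor\dots\lor L_m$ with $m\geq1$, where $\varphi$ is an st-tgd body containing all the variables. Each $L_i$ is an equality $y=y'$, or is $Q(\mathbf y)$ or $\neg Q(\mathbf y)$ for an auxiliary relation symbol $Q$. A set of clauses is *satisfiable on $I$* if it holds in $I$ under some interpretation of the auxiliary symbols.

**Lemma 8.** *From a set of clauses one can compute in polynomial time a setting with the same source schema and a non-recursive target schema, such that an instance has a solution if and only if the clauses are satisfiable on it.*

*Proof.* Use the shapes $\mathsf{Yes}\to v{::}\mathit{Lit}$, $\mathsf{No}\to v{::}\mathit{Lit}\parallel v{::}\mathit{Lit}$ and $\mathsf{Any}\to\varepsilon$. For a clause $\gamma$, let $S_i$ be $\mathsf{No}$ if $L_i$ is negated, and $\mathsf{Yes}$ otherwise. Define $T_\gamma$ as the disjunction over $i$ of the expressions
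$$p_1{::}\mathsf{Any}\parallel\dots\parallel p_i{::}S_i\parallel\dots\parallel p_m{::}\mathsf{Any}.$$
An st-tgd with the body of $\gamma$ asserts $T_\gamma(f_\gamma(\mathbf x))$, where $\mathbf x$ lists all variables. It also creates a $p_i$-triple from this node to the node of $L_i$, which is $f_Q(\mathbf y)$ or $f_=(y,y')$. Finally, it gives each node $f_=(y,y')$ the $v$-objects $y$ and $y'$.

Given a solution, let $Q(\mathbf a)$ hold when $f_Q(\mathbf a)$ has type $\mathsf{Yes}$. A clause node has exactly one $p_i$-triple for each $i$, which must be the produced one. No node has both types $\mathsf{Yes}$ and $\mathsf{No}$, and $f_=(a,a')$ can have type $\mathsf{Yes}$ only if $a=a'$. So all clauses hold.

Conversely, given a satisfying interpretation, attach one fresh $v$-literal to $f_Q(\mathbf a)$ if $Q(\mathbf a)$ holds, and two otherwise. Give each node $f_Q(\mathbf a)$ or $f_=(a,a')$ the type $\mathsf{Any}$, and whichever of $\mathsf{Yes}$ and $\mathsf{No}$ it satisfies. The result is a solution. ∎

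*NEXPTIME-hardness for every schema.* Satisfiability of universal first-order sentences with constants, but without equality or other function symbols, is NEXPTIME-hard [14]. Using auxiliary relations, we may assume that the sentence is in clause form.

Replace its constants by variables $z_1,\dots,z_m$, where $m\geq1$, and add these as extra arguments to every relation symbol. Guard all variables with $\mathit{Val}$, and add the disjuncts $z_i=z_j$, for $i<j$, to every clause.

If the sentence is satisfiable, it has a model on every set with $m$ distinct named elements: pull back a Herbrand model along a retraction onto these elements. So the clauses are satisfiable on every instance. Conversely, an interpretation on a valid instance with $m$ distinct values in the chosen column gives a model of the sentence. Together with Lemma 8, this completes the proof of Theorem 3. ∎

*3NEXPTIME-hardness.* We reduce from a standard 3NEXPTIME-complete tiling problem (see [17]). Its input is a set of tiles with horizontal and vertical compatibility relations, and the first $n$ tiles of the bottom row. The question is whether the square of side $N=2^{2^{2^n}}$ can be tiled.

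The source schema has the sorts $S_0,\dots,S_n,U,V$ and the relations
$$P_i(\underline{S_i},\underline{S_i},S_{i+1})\quad(0\le i<n),\qquad \mathit{Bit}(\underline U,\underline{S_n},V).$$
It also has one unary relation per sort, which guards all variables of that sort. The key graph is acyclic. Every auxiliary symbol has four extra arguments, which we leave implicit: $z_0,z_1$ of sort $S_0$ and $v_0,v_1$ of sort $V$. Every body contains $z_0\ne z_1$ and $v_0\ne v_1$.

We first write Horn clauses for symbols $\mathit{First}_i$, $\mathit{Next}_i$ and $\mathit{Last}_i$ that satisfy the following invariant.

> In the least model over any valid instance, and for any values of the extra arguments, the three relations of level $i$ are either all empty or describe a list of $2^{2^i}$ distinct values of sort $S_i$.

At level 0 the list is $z_0,z_1$. Given a list, constantly many Horn clauses define the lexicographic lists of its pairs and of its quadruples. Horn clauses can also *scan* such a list, to verify at every position a condition built positively from source atoms, equalities and inequalities. They mark the first position if the condition holds there, mark the successor of a marked position if the condition holds at the successor, and derive a flag when the last position is marked.

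Let the flag $\mathit{Ok}_i$ result from scanning all quadruples $(x,y,x',y')$ of level $i$ for the condition
$$\exists u,u'.\ P_i(x,y,u)\land P_i(x',y',u')\land\big(u\ne u'\lor(x=x'\land y=y')\big).$$
By the key of $P_i$, the flag is derived exactly when the list of level $i$ exists and $P_i$ is a total injective function on its pairs. Define the relations of level $i+1$ as the images under $P_i$ of the lexicographic relations on pairs, with $\mathit{Ok}_i$ in the bodies. This preserves the invariant.

Further scans of the list of level $n$ define three relations on the sort $U$:

- $\mathit{Num}(u)$ holds if $\mathit{Bit}(u,x,v_0)$ or $\mathit{Bit}(u,x,v_1)$ holds for each $x$ in the list. By the key of $\mathit{Bit}$, such a $u$ encodes a unique number below $N$.
- $\mathit{Zero}(u)$ holds if $u$ encodes 0.
- $\mathit{Succ}(u,u')$ holds if $u$ and $u'$ encode consecutive numbers. This scan uses two marks, to remember the carry.

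Finally, take a symbol $Q_t(u,w)$ for each tile $t$. Add clauses saying that every pair of elements of $\mathit{Num}$ carries exactly one tile, that tiles adjacent along $\mathit{Succ}$ in either coordinate are compatible, and that the first $n$ tiles of the bottom row are as prescribed. The whole construction has polynomial size.

If a tiling exists, then on any valid instance we interpret the Horn symbols by the least model, and each $Q_t$ by the tiling at the encoded coordinates. This satisfies all clauses.

Conversely, take the valid instance in which $S_0$ and $V$ have two values each, every $P_i$ is a bijection from pairs, and $U$ has exactly one value for each string of $2^{2^n}$ bits. Any satisfying interpretation contains the least model of the Horn clauses, so it yields a tiling. Together with Lemma 8 and Appendix C.1, this proves Theorem 4. ∎

### C.4 Proof of Corollary 1

Let $\mathbf R$ be shallow. Add one unary relation per sort to guard the variables, which leaves the depth unchanged. The rules of the program and the fd on its output can then be written as clauses. An fd holds in the least model of the rules if and only if it holds in some model of the rules. So the fd holds on all valid instances if and only if the clauses are satisfiable on all valid instances. This is decidable by Lemma 8 and Theorem 3.

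Let $\mathbf R$ be deep. Reachability of configurations in the undecidability proof of Appendix C.2 is defined by a linear Datalog program over $\mathbf R$. Let this program output $(\mathbf z,o,o)$ and $(\mathbf z,o,\sigma(o))$ whenever a halting configuration is reached. The columns $\mathbf z,o$ determine the last column on all valid instances if and only if the two-counter machine does not halt. ∎
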